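# One Blind Recall Schedule Makes the Spacey Walk Converge for Almost Every Transition Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spacey random walk runs a higher-order Markov chain on states recalled uniformly from its own past. If its occupation vector converges, the limit is a $z$ eigenvector of the transition tensor. We ask how much is gained by changing which times are recalled, when the rule may look at neither the tensor nor the states visited. For each dimension and order, we show that one deterministic schedule of times works for Lebesgue-almost every tensor and for every positive rational tensor: the occupation vector converges almost surely to a single eigenvector. No uniqueness, stability, or contraction is assumed. The proof is not constructive and gives no rate. We also prove two limitations. Already with two states, the limiting eigenvector cannot be prescribed. With 14 states and large order, there is an open set of tensors on which every deterministic reweighting of the past visits fails.

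## 1. Higher-order data, recall, and tensor eigenvectors

A second-order Markov chain is specified by a table, or hypermatrix, $P$. The entry $P_{ijk}$ is the probability of moving to $i$ from the current state $j$ when the remembered state is $k$. The same table produces different behavior depending on what is remembered. Take the two-state table of Chu and Wu [2014], in which the next state is 2 if $j=k=1$ and is 1 otherwise.

| Remembered state | Trajectory | Fraction of time in state 1 |
|---|---|---|
| the current one | 1, 2, 1, 2, … | $1/2$ |
| the previous one | 1, 1, 2, 1, 1, 2, … | $2/3$ |
| a uniform draw from the past | random | $(\sqrt5-1)/2$ |

Only the last row solves

$$x_i=\sum_{j,k}P_{ijk}x_jx_k ,$$

the *$z$ eigenvector* equation that Li and Ng [2014] introduced as a rank-one approximation to the chain. That row is the *spacey random walk* of Benson, Gleich, and Lim [2017], which was designed to give the eigenvector a probabilistic meaning.

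This meaning depends on the convergence of the walk. Benson, Gleich, and Lim study convergence through the dynamical system of Benaïm [1997]. They treat two states, and they treat order-$m$ hypermatrices with teleportation when the damping factor is below $1/(m-1)$, the contraction regime of Gleich, Lim, and Yu [2015]. For third-order hypermatrices, Fasino and Tudisco [2020] give finer contraction conditions and allow more general forms of memory. Some restriction is to be expected, since reinforced processes can cycle forever [Benaïm and Hirsch, 1995].

Uniform recall is *blind*: it selects past times without consulting $P$ or the states. Here we ask how far blind recall can go.

* For every dimension and order, one deterministic schedule makes the occupation vector converge almost surely to an eigenvector, for almost every $P$ and every positive rational $P$ (Theorem 5.5).
* The eigenvector cannot be chosen freely. On an open set of two-state hypermatrices with three eigenvectors, any schedule converges almost surely to the middle one only on a null set (Observation 3.1).
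* Changing the weights of past visits is not enough. With 14 states and large order, all deterministic weight sequences fail on one open set of positive hypermatrices (Theorem 6.1). This includes the original spacey random walk.

When there are several eigenvectors, the first result demands more than spending most of the time near the set of eigenvectors. An average of eigenvectors is usually not an eigenvector, so the schedule must make the walk settle on one of them without knowing which it has found.

Several older ideas are relevant. Averaging past iterates with weights fixed in advance goes back to Mann [1953]. Moore [2015] used Brouwer's theorem to find distributions on formal products that are idempotent with respect to finitely many tests, and he later showed that exact idempotent means do not exist [Moore, 2018]. We face a similar passage from finitely many hypermatrices to a continuum. The parametrized Brouwer theorem of Drapeau et al. [2013] does not apply, because it needs convex combinations whose coefficients depend on the parameter. Our main step obtains such coefficients from the failure of compactness. It resembles in spirit the theorem of Katznelson [1960] on square roots in function algebras, and it measures oscillation by weak limits in the standard way [Evans, 1990].

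## 2. The scheduled walk

Fix $N\ge2$ states and an order $m\ge3$, and put $d=m-2$. Let $\Delta\subset\mathbb R^N$ be the probability simplex, with vertices $e_i$, and let $|\cdot|$ be the Euclidean norm. Let $\Theta$ be the polytope of nonnegative arrays $P=(P_{ijk})$ with $\sum_iP_{ijk}=1$, where $k=(k_1,\dots,k_d)$ is a tuple of states. "Almost every" refers to Lebesgue measure on $\Theta$ in its affine hull. For $y\in\Delta$, define the column-stochastic matrix

$$M_P(y)_{ij}=\sum_kP_{ijk}\,y_{k_1}\cdots y_{k_d}.$$

An *eigenvector* of $P$ always means an $x\in\Delta$ with $M_P(x)x=x$. This relation is preserved under limits of $(P,x)$.

The history begins with $N$ *seeds* $X(-i)=i$, $1\le i\le N$, and a starting state $X(0)$. A *schedule* is a sequence $r(n)\in\{-N,\dots,n\}^d$, $n\ge0$. At time $n$ the walker recalls

$$Y(n)=\bigl(X(r_1(n)),\dots,X(r_d(n))\bigr)$$

and moves to state $i$ with probability $P_{i,X(n),Y(n)}$. Its *occupation vector* is

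$$w(n)=\frac1{N+n}\Bigl(\sum_{i=1}^Ne_i+\sum_{s=1}^ne_{X(s)}\Bigr).$$

### 2.1. Relationship to the spacey random walk

A *random schedule* is one drawn in advance, independently of the walker's own randomness. The spacey random walk uses the random schedule whose entries are independent and uniform on $\{-N,\dots,n\}\setminus\{0\}$. The seeds are the initial visits, one per state, that appear in its definition.

### 2.2. Regular hypermatrices

Call $P$ *regular* if $M_P(y)$ has a unique stationary distribution $\pi_P(y)$ for every $y\in\Delta$. This is Property B of Benson, Gleich, and Lim, required on the boundary of $\Delta$ as well. Positive hypermatrices are regular, and so are those with a positive teleportation probability.

Uniqueness holds exactly when some state is reachable from all states, so adding positive entries preserves it. Hence the set $\mathcal R$ of regular hypermatrices is open in $\Theta$. It also contains $(1-t)P+tP'$ whenever $P\in\mathcal R$, $P'\in\Theta$, and $0\le t<1$. The vector $\pi_P(y)$ solves the nonsingular system $(I-M_P(y)+e_1\mathbf 1^T)\pi=e_1$, so it is locally Lipschitz on $\mathcal R\times\Delta$.

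### 2.3. Intuition for a universal schedule

If $P$ is known, we can recall the seeds with probabilities given by an eigenvector. If it is unknown, the distribution that a schedule produces is a function $y(P)$. Schedules can mix such functions, and they can pass from $y(P)$ to $\pi_P(y(P))$. For finitely many $P$, Brouwer's theorem therefore finds eigenvectors for all of them at once.

For a continuum of $P$, the available functions may oscillate faster and faster, and compactness is lost. However, a rapidly oscillating function is also a sensitive detector. Its values at two slightly different random arguments decorrelate, while its values at equal arguments agree. We use this to show that, wherever compactness fails, a schedule can imitate the walk for a nearby *rational* hypermatrix. There are only countably many of these, which restores compactness.

## 3. Limits with two states

We first show that a schedule cannot realize an arbitrary measurable choice of eigenvectors. The example is a perturbation of the one with three equilibria in Benson, Gleich, and Lim [2017].

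**Observation 3.1.** *For $N=2$ and $m=4$, there is a nonempty open set $O$ of positive hypermatrices, each with three eigenvectors, with the following property. For any schedule and starting state, the set of $P\in O$ for which $w(n)$ converges almost surely to the middle eigenvector has measure zero.*

*Proof.* Let $h_P(s)$ be the probability of moving to state 1 when the three arguments $j,k_1,k_2$ independently equal 1 with probability $s$. Eigenvectors correspond to roots of $h_P(s)-s$.

If the walker follows the majority of its arguments with probability $0.925$, then $h_P(s)=0.075+0.85(3s^2-2s^3)$. There are three simple roots in $(0,1)$, and $h_P(s)-s$ has positive derivative on an interval around the middle root. Both facts persist in a neighborhood of this hypermatrix. Let $O$ be the part of that neighborhood where $P_{1jk}$ strictly increases whenever an argument changes from 2 to 1.

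Suppose $P,P'\in O$ and $P'_{1jk}>P_{1jk}$ for all $j,k$. Drive both walks by the same schedule and the same uniform random variables. By induction, $X(n)=1$ implies $X'(n)=1$, so $w_1'(n)\ge w_1(n)$. But $h_{P'}>h_P$, so the middle root for $P'$ is strictly smaller than that for $P$. The walks cannot both converge almost surely to their middle eigenvectors. By Fubini's theorem, every subset of $O$ of positive measure contains such a pair. ∎

## 4. Sampling without looking

We now describe what finite pieces of a schedule can do.

### 4.1. Routines

A *routine with $q$ inputs* is a finite list of steps. Each step names $d$ items to recall from among the seeds, the $q$ input states, and the states occupied since the routine began, including its starting state. We allow the list to be chosen at random from finitely many lists.

We identify a routine with its law $Q(P)$. The entry $Q(P)_{ijk_1\dots k_q}$ is the probability of ending at $i$ when the start is $j$ and the inputs are $k_1,\dots,k_q$. It is a polynomial in $P$. Let $H_q$ be the space of arrays of this shape whose sums over $i$ vanish. In particular, $H_d$ is the space of directions in $\Theta$.

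**Lemma 4.1.** *There are routines $Q_1,\dots,Q_J$ with $d+1$ inputs and an open set $G$ of positive hypermatrices, of full measure in $\Theta$, such that the differences $Q_a(P)-Q_b(P)$ span $H_{d+1}$ for every $P\in G$.*

*Proof.* We use the operation of Webb [1935]. Name the states $0<1<\dots<N-1$, with addition modulo $N$, and let $P^*$ move from $j$ to $\max(j,k_1)+1$.

Recalling $N-1$ sends the walker to $0$. Recalling $u$ from there sends it to $u+1$, and each further recall of $0$ adds one. The walker can therefore move to any shift of any available state. It follows that the functions of $v=(j,k_1,\dots,k_{d+1})$ computed by routines include the coordinates and constants, and are closed under shifts and maxima.

For a fixed tuple $u$, the function

$$\delta_u(v)=\max\{v_l+s:\ 1\le l\le d+2,\ s\in\mathbb Z_N,\ u_l+s\ne N-1\}$$

equals $N-2$ if $v=u$ and $N-1$ otherwise. The routines computing $\delta_u+s$ and the constant $s-1$ thus differ by the array $(e_{s-2}-e_{s-1})\mathbf 1_{v=u}$. These arrays span $H_{d+1}$.

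Take all these routines as $Q_1,\dots,Q_J$. A maximal minor witnessing the spanning is a polynomial on $\Theta$ that is nonzero at $P^*$. Let $G$ be the set of positive $P$ where it is nonzero. ∎

Write $Q_a(P)[y]$ for the contraction of the last input with $y$. For $y,y'\in\Delta$ and $\lambda\in[0,1]^J$, put

$$C(P,y,y',\lambda)=\frac1J\sum_{a=1}^JQ_a(P)\bigl[\lambda_ay+(1-\lambda_a)y'\bigr]\in\Theta. \tag{1}$$

This is affine in $\lambda$, and it has two properties that we use repeatedly.

* If $y=y'$, it does not depend on $\lambda$.
* If $y\ne y'$ and $P\in G$, its linear part maps onto $H_d$.

For the second property, take $A\in H_d$ and a covector $\ell$ with $\ell(y-y')=1$. The array $A\otimes\ell$ lies in the span of the $Q_a(P)$, and its contraction with $y-y'$ is $A$.

### 4.2. Samplable maps

A *sampler* is a routine without inputs in which a seed or a visited position is designated as the output. A locally Lipschitz map $f:\mathcal R\to\Delta$ is *samplable* if, for every compact $Z\subset\mathcal R$ and $\varepsilon>0$, some sampler has output law within $\varepsilon$ of $f(P)$ for all $P\in Z$ and all starting states. Let $\mathcal S$ be the set of samplable maps, and put $\nu(P)=\pi_P(e_1)$.

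**Lemma 4.2.** *The set $\mathcal S$ is convex and contains the constant maps. If $f,y,y_1,y_2,\ldots\in\mathcal S$, it also contains:*

(a) *the map $P\mapsto\pi_P(y(P))$;*

(b) *the law of the final state of any routine whose start and inputs are independent, with laws $\nu(P),y_1(P),\dots,y_q(P)$;*

(c) *the map $f\circ\Phi$, where $\Phi(P)=c_0P+\sum_{l\ge1}c_lQ_{a_l}(P)[y_l(P)]$ is a finite convex combination with constant coefficients and $c_0>0$.*

*Proof.* All these maps are locally Lipschitz. A random seed gives a constant map, and a random choice of sampler gives convexity.

Run the chain $M_P(y)$ for a uniformly random number of steps in $\{1,\dots,L\}$. Its final law $p$ satisfies $\|M_P(y)p-p\|_1\le2/L$. By compactness, $p\to\pi_P(y)$ as $L\to\infty$, uniformly in $P\in Z$, $y\in\Delta$, and the start. For $y=e_1$ this requires only recalling seed 1, and we call it a *reset*.

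Now run finitely many samplers in turn and then reset. Each error bound holds conditionally on the past. The joint law of the outputs and the current state can therefore be made arbitrarily close to the ideal product law, uniformly on $Z$. So we may argue as if any fixed number of independent samples were available.

This proves (b). For (a), fix a large $L$, prepare $dL$ samples of $y(P)$, and run the chain as above, using each sample once.

For (c), the set $\Phi(Z)$ is compact in $\mathcal R$. Take a sampler for $f$ that is accurate on $\Phi(Z)$, with at most $L$ steps, and prepare $L$ samples of each $y_l(P)$. Keep each step of this sampler with probability $c_0$. With probability $c_l$, replace it by the routine $Q_{a_l}$, whose inputs are the $d$ states that the step would recall and an unused sample of $y_l(P)$. The states at the ends of these blocks form a run of the sampler under the hypermatrix $\Phi(P)$. ∎

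Let $K$ be the closure of $\mathcal S$ in $L^2(G;\mathbb R^N)$. It is convex, weakly compact, and closed under almost everywhere limits. By taking such limits, we see that (b) and (c) produce elements of $K$ when the $y_l$ lie in $K$. In (c), we still require $f\in\mathcal S$.

**Lemma 4.3.** *Let $(\Omega,\mu)$ be a finite measure space and let $\Phi:\Omega\to\mathcal R$ be measurable. Let $K_\Phi$ be the closure of $\{f\circ\Phi:f\in\mathcal S\}$ in $L^2(\mu)$. Then $Th(\omega)=\pi_{\Phi(\omega)}(h(\omega))$ maps $K_\Phi$ into itself. Every nonempty compact convex $T$-invariant subset of $K_\Phi$ contains an $h$ such that $h(\omega)$ is an eigenvector of $\Phi(\omega)$ for $\mu$-almost every $\omega$.*

*Proof.* The map $T$ is continuous by bounded convergence, so it preserves $K_\Phi$ by Lemma 4.2(a). Schauder's theorem says that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. A fixed point of $T$ has the stated property. ∎

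## 5. Limits with many states: a universal schedule

We do not know that $K$ is compact. In this section we split $G$ into a part where it is compact and a part where schedules have arbitrary measurable control. We then select an eigenvector on both parts together.

### 5.1. Oscillation and switches

We need an elementary fact about densities. Suppose $\lambda$ is uniform on a cube, and $A_\theta$ is a surjective affine map that depends continuously on $\theta$. Then $A_\theta\lambda$ has a density that depends continuously on $\theta$ in $L^1$. To see this, locally complete $A_\theta$ to an invertible map by appending fixed coordinates. The image is uniform on a continuously moving parallelepiped, and we take a marginal.

As $\theta$ ranges over a compact set, these densities form a compact subset of $L^1$. They are therefore uniformly integrable, and bounded weak-$*$ convergent sequences converge uniformly when integrated against them.

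Now choose three objects:

* a sequence $f_n\in\mathcal S$ with weak limits $f_n\rightharpoonup f$ and $f_nf_n^T\rightharpoonup ff^T+\Gamma$ in $L^2(G)$;
* a number $t\in(0,1/2]$;
* a routine $B$ with two inputs.

The functions are bounded, so the limits are also weak-$*$ limits in $L^\infty(\Theta)$. Let $B_P$ be the linear map that sends the joint law of the two inputs, an $N\times N$ matrix, to the final law of $B$ started independently from $\nu(P)$. With $\lambda$ uniform on $[0,1]^J$, define

$$U=(1-t)P+t\,C(P,e_1,e_2,\lambda),$$

$$g(P)=B_P\bigl(\mathbb E\,f(U)f(U)^T\bigr),\qquad \sigma(P)=B_P\bigl(\mathbb E\,\Gamma(U)\bigr). \tag{2}$$

We call any such pair $(g,\sigma)$ a *switch*. Both functions are continuous on $G$ by the fact about densities. The next lemma uses a switch to test whether two distributions are equal.

**Lemma 5.1.** *Let $(g,\sigma)$ be a switch, let $Z\subset G$ be compact, and let $\tau>0$. There are continuous maps $A,A':G\times\Delta^2\to\Delta$ and a constant $L\ge1$ such that, for $P\in Z$ and $y,y'\in\Delta$:*

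(i) $|A(P,y,y')-g(P)-\sigma(P)|\le\tau$;

(ii) $|A'(P,y,y')-g(P)|\le\tau$ *if* $|y-y'|\ge\tau$;

(iii) $|A(P,y,y')-A'(P,y,y')|\le L|y-y'|^2$.

*Moreover, substituting functions $y,y'\in K$ into $A$ or $A'$ gives an element of $K$.*

*Proof.* Let $\lambda',\lambda''$ be independent copies of $\lambda$. For $0<\varepsilon\le1/2$, put

$$V=(1-\varepsilon)U+\varepsilon C(P,y,y',\lambda'),\qquad V'=(1-\varepsilon)U+\varepsilon C(P,y,y',\lambda''),$$

$$A=B_P\bigl(\mathbb E f_n(V)f_n(V)^T\bigr),\qquad A'=B_P\bigl(\mathbb E f_n(V)f_n(V')^T\bigr).$$

Suppose $y,y'\in K$. For fixed $\lambda,\lambda',\lambda''$, the functions $f_n(V)$ and $f_n(V')$ of $P$ lie in $K$ by Lemma 4.2(c). Applying $B_P$ to their products stays in $K$ by Lemma 4.2(b). The expectations are pointwise limits of Riemann sums, so they lie in $K$ too.

We choose $\varepsilon$ first. Because of $\lambda$, the variable $V$ has a density that is $L^1$-continuous in $(P,y,y',\varepsilon)\in Z\times\Delta^2\times[0,1/2]$. Hence, uniformly as $\varepsilon\to0$,

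$$\mathbb E(ff^T+\Gamma)(V)\to\mathbb E(ff^T+\Gamma)(U).$$

Also $\mathbb E|f(V)-f(U)|\to0$ uniformly, and likewise for $V'$. This is clear for continuous $f$, and it follows in general from Lusin's theorem and uniform integrability. We can therefore fix $\varepsilon$ so that, on $Z\times\Delta^2$,

$$\bigl|B_P\bigl(\mathbb E(ff^T+\Gamma)(V)\bigr)-g-\sigma\bigr|\le\frac\tau2,\qquad \bigl|B_P\bigl(\mathbb Ef(V)f(V')^T\bigr)-g\bigr|\le\frac\tau2 .$$

Next we choose $n$. As $n\to\infty$, the map $A$ tends uniformly to $B_P(\mathbb E(ff^T+\Gamma)(V))$. When $y\ne y'$, the map $(\lambda',\lambda'')\mapsto(V,V')$ has linear part onto $H_d\times H_d$. So $(V,V')$ has a joint density, and these densities form a compact family for $P\in Z$ and $|y-y'|\ge\tau$. Testing against product functions shows that $f_n(v)f_n(v')^T\to f(v)f(v')^T$ weak-$*$ on $\Theta\times\Theta$. Thus $A'$ tends to $B_P(\mathbb Ef(V)f(V')^T)$ uniformly on that parameter set. A large $n$ gives (i) and (ii).

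Finally, $V$ and $V'$ are exchangeable, so

$$A-A'=\tfrac12B_P(\mathbb E\,hh^T),\qquad h=f_n(V)-f_n(V').$$

Both $V$ and $V'$ stay in a compact subset of $\mathcal R$, where $f_n$ is Lipschitz. By (1), $|V-V'|$ is at most a constant times $|y-y'|$. This gives (iii). ∎

An equality test turns out to give complete control.

**Proposition 5.2.** *If $(g,\sigma)$ is a switch, then $g+a\sigma\in K$ for every measurable function $a:G\to[0,1]$.*

*Proof.* Let $y,y'\in K$. Apply Lemma 5.1 with $Z$ increasing to $G$ and $\tau\to0$. The functions $A'(P,y(P),y'(P))$ converge pointwise, and their limit shows that

$$g+\sigma\mathbf 1_{\{y=y'\}}\in K. \tag{3}$$

In particular, $g$ and $g+\sigma$ lie in $K$. Let $O$ be the open set $\{\sigma\ne0\}$. Let $\mathcal A$ consist of the measurable $D\subset O$ for which $g_D=g+\sigma\mathbf 1_D$ lies in $K$.

*Step 1: $\mathcal A$ is a $\sigma$-algebra on $O$ containing the null sets.* Within $O$, the complement of $D$ is $\{g_D=g\}$, and

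$$D\cap D'=\{\tfrac12(g_D+g_{D'})=g+\sigma\}.$$

Both belong to $\mathcal A$ by (3). Increasing unions belong to $\mathcal A$ because $K$ is closed.

*Step 2: every $y\in K$ is $\mathcal A$-measurable on $O$.* Fix a compact $Z\subset O$ and $0<\tau\le\frac13\min_Z|\sigma|$, and take $A,A',L$ from Lemma 5.1. For a constant $c\in\Delta$, define pairs in $K^2$ by

$$(y_0,y_0')=(y,c),\qquad (y_{l+1},y'_{l+1})=\bigl(A(P,y_l,y'_l),\,A'(P,y_l,y'_l)\bigr).$$

Consider $P\in Z$. If $|y(P)-c|\le1/(2L)$, then (iii) shows that $|y_l-y_l'|$ at least halves at each step. If $|y(P)-c|\ge\tau$, then (i), (ii), and induction show that $y_l-y'_l$ lies in the closed ball of radius $2\tau$ about $\sigma(P)$ for all $l\ge1$. Every point of that ball has norm at least $\tau$.

Let $(y_\infty,y_\infty')\in K^2$ be a weak subsequential limit. Weak limits preserve pointwise membership in closed convex sets. Thus $D_c=O\cap\{y_\infty=y'_\infty\}$, which belongs to $\mathcal A$ by (3), satisfies

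$$Z\cap\{|y-c|\le1/(2L)\}\ \subset\ Z\cap D_c\ \subset\ \{|y-c|<\tau\}$$

up to null sets. Let $c$ run through a finite $1/(2L)$-net of $\Delta$. Assign to $P$ the first $c$ with $P\in D_c$, or $e_1$ if there is none. This function is $\mathcal A$-measurable and is within $\tau$ of $y$ almost everywhere on $Z$. Now let $Z$ increase to $O$ and $\tau\to0$.

*Step 3: finitely many samplable maps determine $P$.* Let $s_a(P)$ be the final law of $Q_a$ started from $\nu(P)$ with all inputs equal to 1. By Lemma 4.1, the differences of these probability vectors span the zero-sum vectors. So the $s_a(P)$ span $\mathbb R^N$.

Appending one step that recalls the seeds $k$ gives the law $P_{\bullet\bullet k}\,s_a(P)$. All these maps are samplable by Lemma 4.2(b). Cramer's rule recovers each matrix $P_{\bullet\bullet k}$ as a Borel function of their values.

By Steps 2 and 3, the identity map on $O$ is $\mathcal A$-measurable. Hence $\mathcal A$ contains every measurable subset of $O$. Any measurable $a:G\to[0,1]$ is a uniform limit of averages of indicator functions, which completes the proof. ∎

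### 5.2. Compactness or control

**Lemma 5.3.** *There are an open set $W\subset G$, with complement $F=G\setminus W$, and Borel maps $y^0,y^1:G\to\Delta$ such that:*

(i) *$y^0\ne y^1$ on $W$, and $y^0=y^1$ on $F$;*

(ii) *$ay^1+(1-a)y^0\in K$ for every measurable $a:G\to[0,1]$;*

(iii) *the restrictions to $F$ of the elements of $K$ are relatively compact in $L^2(F)$.*

*Proof.* Let $W$ be the union of the open sets $\{\sigma\ne0\}$ over all switches. Countably many switches $(g_l,\sigma_l)$, $l\ge1$, suffice to cover it, with repetitions allowed. Put $y^0=\sum_l2^{-l}g_l$. On $W$, put $y^1=y^0+2^{-l}\sigma_l$, where $l$ is the first index with $\sigma_l(P)\ne0$. On $F$, put $y^1=y^0$. Then (i) holds, and (ii) follows from Proposition 5.2 because $K$ is closed and convex.

For (iii), take a sequence $f_n\in\mathcal S$. Pass to a subsequence with weak limits $f$ and $ff^T+\Gamma$ as in Section 5.1. The matrix $\Gamma$ is the weak limit of $(f_n-f)(f_n-f)^T$. Hence $\operatorname{tr}\Gamma\ge0$ almost everywhere, and

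$$\int_F|f_n-f|^2\to\int_F\operatorname{tr}\Gamma .$$

Suppose this limit is positive. Then some $P\in F$ is a Lebesgue density point of $\{\operatorname{tr}\Gamma>0\}$. The variable $U$ in (2) has positive density on the interior of

$$(1-t)P+t\,C(P,e_1,e_2,[0,1]^J).$$

This is a fixed convex body with nonempty interior, shrunk toward $P$ by the factor $t$. For small $t$, it follows that $\mathbb E\operatorname{tr}\Gamma(U)>0$. Choose a state $u$ with $\mathbb E\,\Gamma_{uu}(U)>0$.

The array $(e_1-e_2)\mathbf 1_{k_1=k_2=u}$ lies in the span of the $Q_a(P)$. Therefore some $Q_a$, with all inputs after the first two set to seed 1, is a routine $B$ with $B_P(\mathbb E\,\Gamma(U))\ne0$. This puts $P$ in $W$, a contradiction. So $f_n\to f$ in $L^2(F)$, and (iii) follows because $\mathcal S$ is dense in $K$. ∎

### 5.3. Selecting one eigenvector

On $W$ we can now round $P$ to a rational hypermatrix. We must also keep the selected eigenvector from jumping as the rounding becomes finer.

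**Proposition 5.4.** *There is an $x\in K$ such that $x(P)$ is an eigenvector of $P$ for almost every $P$.*

*Proof.* For $l\ge2$ and measurable $\lambda:G\to[0,1]^J$, put

$$\Phi_{l,\lambda}(P)=\Bigl(1-\frac1l\Bigr)P+\frac1l\,C\bigl(P,y^1(P),y^0(P),\lambda(P)\bigr).$$

Lemmas 5.3(ii) and 4.2(c) give

$$f\circ\Phi_{l,\lambda}\in K\qquad\text{for all }f\in\mathcal S. \tag{4}$$

On $F$ this map does not depend on $\lambda$, and we call it $\Phi_l$. For $P\in W$, its possible values form a set $\Lambda_l(P)$ of positive hypermatrices. This set is a fixed convex body with nonempty interior, shrunk toward $P$ by the factor $1/l$.

Let $\mathcal D$ be the set of positive rational hypermatrices. Let $\Omega$ be the disjoint union of $\mathcal D$ and one copy of $F$ for each $l$. Give the points of $\mathcal D$ summable positive masses, and give the $l$th copy $2^{-l}$ times Lebesgue measure. Let $\Phi$ be the identity on $\mathcal D$ and $\Phi_l$ on the $l$th copy.

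By (4), Lemma 5.3(iii), and a diagonal argument, $K_\Phi$ is compact. Lemma 4.3 therefore gives one sequence $f_n\in\mathcal S$ with the following properties.

* For each $R\in\mathcal D$, the vectors $f_n(R)$ converge to an eigenvector $\xi(R)$ of $R$.
* For each $l$, the functions $f_n\circ\Phi_l$ converge in $L^2(F)$ to some $x_l$, and $x_l(P)$ is almost everywhere an eigenvector of $\Phi_l(P)$.

*The limit on $F$.* By Lemma 5.3(iii), a subsequence of the $x_l$ converges in $L^2(F)$ to a function $x_F$. Since $\Phi_l(P)\to P$, the vector $x_F(P)$ is almost everywhere an eigenvector of $P$.

*The limit on $W$.* For $P\in W$, let $x_W(P)$ be the lexicographically smallest $x$ such that $(P,x)$ lies in the closure of the graph of $\xi$. This is a Borel function, and $x_W(P)$ is an eigenvector of $P$. Put

$$\delta_l(P)=\inf\{|\xi(R)-x_W(P)|:\ R\in\mathcal D\cap\Lambda_l(P)\}.$$

We claim that $\delta_l(P)\to0$ at every Lebesgue point of $x_W$. Given $\eta>0$, for all large $l$ the interior of $\Lambda_l(P)$ contains a point $P'\in W$ with $|x_W(P')-x_W(P)|<\eta$. There are points $R\in\mathcal D$ arbitrarily near $P'$ with $|\xi(R)-x_W(P')|<\eta$. Thus $\delta_l(P)<2\eta$, which proves the claim.

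Enumerate $\mathcal D$, and let $R_l(P)$ be the first $R\in\mathcal D\cap\Lambda_l(P)$ with $|\xi(R)-x_W(P)|<\delta_l(P)+1/l$. Let $\lambda_l(P)$ be the lexicographically smallest value of $\lambda$ that produces $R_l(P)$, and put $\lambda_l=0$ on $F$. These are Borel functions.

Let $n\to\infty$ in $f_n\circ\Phi_{l,\lambda_l}$. By (4), $K$ contains the function equal to $x_l$ on $F$ and to $\xi\circ R_l$ on $W$. Along our subsequence of $l$, these functions converge in $L^2(G)$ to the function equal to $x_F$ on $F$ and to $x_W$ on $W$. ∎

### 5.4. Convergence of the walk

**Theorem 5.5.** *Fix $N\ge2$, $m\ge3$, and a countable set $\mathcal C$ of regular hypermatrices, for example all regular rational ones. There are a deterministic schedule and a set $\Theta_0\subset\Theta$ of full measure, containing $\mathcal C$, with the following property. Each $P\in\Theta_0$ has an eigenvector $x=x(P)$ such that, from every starting state, almost surely*

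$$w(n)\to x$$

*and, for all $i,j,k$,*

$$\frac1n\,\#\{0\le s<n:\ X(s+1)=i,\ X(s)=j,\ Y(s)=k\}\ \to\ P_{ijk}\,x_jx_{k_1}\cdots x_{k_d}. \tag{5}$$

Equation (5) says that the rank-one ansatz holds exactly for the limiting joint frequencies of the current and recalled states.

*Proof.* Let $\mu$ be Lebesgue measure on $\mathcal R$ plus summable positive masses on $\mathcal C$, and let $\Phi$ be the identity. Consider the elements of $K_\Phi$ that agree Lebesgue-almost everywhere with the function from Proposition 5.4. They form a convex $T$-invariant set. Diagonal arguments on $\mathcal C$ show that it is nonempty and compact. By Lemma 4.3, after passing to a subsequence, there are $f_l\in\mathcal S$ that converge $\mu$-almost everywhere to an eigenvector $x(P)$.

Exhaust $\mathcal R$ by increasing compact sets. Choose a sampler $S_l$ whose law is within $1/l$ of $f_l$ on the $l$th set. We build a random schedule in stages, and stage $l$ has two parts.

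1. *Preparation.* Run $S_l$ a total of $l$ times. Add arbitrary steps so that this part has a deterministic length $b_l\ge1$.
2. *Recall.* For $l(b_1+\dots+b_{l+1})$ steps, choose each recalled position independently and uniformly from the $l$ outputs just prepared.

The preparation steps have density zero.

Fix $P$ with $f_l(P)\to x=x(P)$, and let $y_l$ be the empirical distribution of the outputs in stage $l$. Conditionally on the past, each output has law $x+o(1)$, uniformly as $l\to\infty$. Azuma's inequality and the Borel–Cantelli lemma give $y_l\to x$ almost surely.

At a recall step of stage $l$, the conditional mean of $e_{X(n+1)}$ given the past is $M_P(y_l)e_{X(n)}$. The strong law for bounded martingale differences gives

$$w(n)-M_P(x)w(n)\to0\quad\text{almost surely}.$$

By regularity, $x$ is the only stationary distribution of $M_P(x)$, so $w(n)\to x$. At the same steps, the event counted in (5) has conditional probability

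$$\mathbf 1_{X(s)=j}\,P_{ijk}\,(y_l)_{k_1}\cdots(y_l)_{k_d}.$$

The same strong law now gives (5).

This random schedule can be drawn in advance, without reference to $P$ or to the states. Realize the transitions with independent uniform random variables, so that the convergence event is jointly measurable. By Fubini's theorem, almost every realization of the schedule works for $\mu$-almost every $P$ and all $N$ starting states. Fix one such realization. ∎

**Remark 5.6.** Under the random schedule in the proof, at all times outside a set of density zero, the recalled states are independent draws from a distribution equal to $w(n)+o(1)$. In this sense the walk is asymptotically spacey.

## 6. A lower bound for weighted recall

The most direct way to modify the spacey random walk is to reweight its past. Given numbers $a_1,a_2,\ldots\ge0$, *weighted recall* draws each of the $d$ positions independently, giving each seed weight 1 and each time $s\in\{1,\dots,n\}$ weight $a_s$. The spacey random walk has $a_s=1$, and geometrically growing weights give exponential forgetting. Such a walker needs to store only one running average of its past.

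We show that no rule of this kind has the property in Theorem 5.5 for all sizes. Rotation is a familiar cause of nonconvergence in urns [Benaïm and Hirsch, 1995]. The point here is that the weights are arbitrary and may even be chosen with knowledge of $P$.

**Theorem 6.1.** *Let $N=14$ and let $m$ be sufficiently large. There are a state $*$ and a nonempty open set $O$ of positive hypermatrices with the following property. For every $P\in O$, every eigenvector $x$ of $P$, every deterministic weight sequence, every starting state, and every $n\ge1$,*

$$\Pr(X(n)=*)\le x_*-\frac1{2000}.$$

*In particular, the distance from $w(n)$ to the convex hull of the eigenvectors does not tend to zero in probability.*

*Proof.* Put $\delta=1/160$ and $\eta=10^{-4}$. Give each state $i$ a complex label $\ell(i)$. Twelve *root states* carry the twelfth roots of unity, the state $*$ has label 0, and the last state has label 1.

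For $y\in\Delta$, put $z=\sum_iy_i\ell(i)$ and $u=z/|z|$, with $u=1$ if $z=0$. Call a root state *forward* if $\arg(\ell(i)/u)\in[10^\circ,50^\circ]$. There is always a forward state, and every forward state satisfies

$$\operatorname{Re}(\ell(i)/u)\ge\tfrac12,\qquad \operatorname{Im}(\ell(i)/u)\ge\tfrac16 .$$

*The hypermatrices.* Let $\hat z$ be the mean label of the $d$ recalled states. Let $v$ be the uniform distribution on the root states and $*$, which has mean label zero. Define $P^0$ by two rules.

* If $|\hat z|<\delta$, the next state has law $v$.
* Otherwise, the next state is a root state whose label is nearest to $e^{\mathrm i\pi/6}\hat z/|\hat z|$.

Let $O$ consist of the $P\in\Theta$ with $P>(1-\eta/2)P^0$ entrywise.

Suppose the recalled states are independent with law $y$. If $d\ge800/(\eta\delta^2)$, Chebyshev's inequality gives $|\hat z-z|\le\delta/20$ with probability at least $1-\eta/2$. On that event, the second rule always produces a forward state. Indeed, the chosen root is between $15^\circ$ and $45^\circ$ ahead of $\hat z$, and the angle between $z$ and $\hat z$ is less than $5^\circ$. On the same event, the second rule must apply if $|z|\ge2\delta$. Hence, for $P\in O$,

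$$M_P(y)e_j=(1-\eta)\bigl[(1-p)v+p\varphi\bigr]+\eta\psi_j. \tag{6}$$

Here $\psi_j\in\Delta$, the law $\varphi$ is supported on forward states, and $p\in[0,1]$ equals 1 if $|z|\ge2\delta$. Neither $p$ nor $\varphi$ depends on $j$.

*The eigenvectors.* An eigenvector $x$ is an average of the columns (6) with $y=x$. Taking the mean of $\operatorname{Im}(\ell/u)$ gives $0\ge(1-\eta)p/6-\eta$. Therefore

$$x_*\ge\frac{(1-\eta)(1-p)}{13}\ge\frac{1-7\eta}{13}. \tag{7}$$

*The walk.* Let $z_s$ be the mean label of the recall distribution at time $s$, with direction $u_s$. Then $z_0=1/14$. Put $A_s=14+a_1+\dots+a_s$ and $\zeta_s=\operatorname{Re}(\ell(X(s))/u_{s-1})$. Projecting onto $u_{s-1}$ gives

$$A_s|z_s|\ge A_{s-1}|z_{s-1}|+a_s\zeta_s. \tag{8}$$

We will prove that

$$\Pr(|z_n|\ge2\delta)\ge1/80\qquad\text{for all }n\ge0. \tag{9}$$

The bracket in (6) puts mass at least $1/13$ on forward states. Let $\varphi'$ be its conditional law on those states. Since $(1-\eta)/13\ge9\eta$, we can rewrite (6) as

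$$10\eta\,\kappa+(1-10\eta)\rho,\qquad \kappa=\frac{\psi_j+9\varphi'}{10},$$

where $\rho$ is a probability vector. These two laws have the following properties.

* Under $\kappa$, the mean of $\zeta$ is at least $1/3$.
* Under $\rho$, the mean of $\zeta$ is at least $-10\eta$.
* If $|z|\ge2\delta$, then $\rho$ is supported on forward states.

Mark each time independently with probability $10\eta$. Generate the walk using $\kappa$ at marked times and $\rho$ at the others, and condition on all the marks. Let $A'_s$ be the total weight of the marked times up to $s$. Let $\tau$ be the last $s\le n$ with $A'_s\ge A_s/10$, or $0$ if there is none. Given the marks, $\tau$ is deterministic. Summing (8), or using $z_0=1/14$ when $\tau=0$, gives

$$\mathbb E|z_\tau|\ge\tfrac1{30}-10\eta\ge\tfrac1{40}.$$

Let $\tau'$ be the first $s\ge\tau$ such that $s=n$ or $|z_s|\notin[2\delta,1/3]$. Between $\tau$ and $\tau'$, the conditional mean of the next $\zeta$ is at least $1/3$. By (8), $|z_s|$ is a submartingale on this interval. Hence $\mathbb E|z_{\tau'}|\ge1/40$. Since $|z_{\tau'}|\le1$,

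$$\Pr(|z_{\tau'}|\ge2\delta)\ge\tfrac1{40}-2\delta=\tfrac1{80}.$$

On this event, either $\tau'=n$ or $|z_{\tau'}|>1/3$. In the second case, every unmarked step has $\zeta\ge1/2$ for as long as $|z|\ge2\delta$, and every marked step has $\zeta\ge-1$. Induction on $s\in(\tau',n]$, using (8) and $A'_s<A_s/10$, gives

$$A_s|z_s|\ge\tfrac13A_s-\tfrac43A'_s\ge\tfrac15A_s .$$

In both cases $|z_n|\ge2\delta$, which proves (9).

By (6) and (9), $\Pr(X(n+1)=*)\le(1-1/80)/13+\eta$. This is below the bound (7) by $(1/80-20\eta)/13>1/2000$. Averaging over time gives the last assertion. ∎

## 7. Discussion

Benson, Gleich, and Lim gave a stochastic interpretation of tensor eigenvectors that applies when their walk converges. Theorem 5.5 shows that, for each size, a different blind rule supplies such an interpretation for almost every hypermatrix and every regular rational one. Observation 3.1 shows that we cannot dictate which eigenvector appears. Theorem 6.1 shows that, in general, the rule cannot be a reweighting of the past.

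Our schedule is an existence result. It depends on $N$, $m$, and the chosen countable set, it keeps a growing pool of past states, and we have no bound on its speed. It would be interesting to know whether a bounded number of running averages can replace the pool. We also do not know whether Theorem 6.1 holds for third-order hypermatrices, since our example needs a very large order.

Finally, we have not determined whether one schedule works for *every* positive hypermatrix. The proof discards null sets in the spanning lemma and in the compactness and selection arguments of Section 5. Removing them appears to require a pointwise version of Lemma 5.3.

## References

M. Benaïm. Vertex-reinforced random walks and a conjecture of Pemantle. *Ann. Probab.*, 25:361–392, 1997.

M. Benaïm and M. W. Hirsch. Dynamics of Morse–Smale urn processes. *Ergodic Theory Dynam. Systems*, 15:1005–1030, 1995.

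A. R. Benson, D. F. Gleich, and L.-H. Lim. The spacey random walk: a stochastic process for higher-order data. *SIAM Rev.*, 59:321–345, 2017. arXiv:1602.02102.

M. T. Chu and S.-J. Wu. On the second dominant eigenvalue affecting the power method for transition probability tensors. Manuscript, 2014.

S. Drapeau, M. Karliczek, M. Kupper, and M. Streckfuß. Brouwer fixed point theorem in $(L^0)^d$. arXiv:1305.2890, 2013.

L. C. Evans. *Weak Convergence Methods for Nonlinear Partial Differential Equations*. American Mathematical Society, 1990.

D. Fasino and F. Tudisco. Ergodicity coefficients for higher-order stochastic processes. *SIAM J. Math. Data Sci.*, 2:740–769, 2020. arXiv:1907.04841.

D. F. Gleich, L.-H. Lim, and Y. Yu. Multilinear PageRank. *SIAM J. Matrix Anal. Appl.*, 36:1507–1541, 2015.

Y. Katznelson. Sur les algèbres dont les éléments non négatifs admettent des racines carrées. *Ann. Sci. École Norm. Sup.*, 77:167–174, 1960.

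W. Li and M. K. Ng. On the limiting probability distribution of a transition probability tensor. *Linear Multilinear Algebra*, 62:362–385, 2014.

W. R. Mann. Mean value methods in iteration. *Proc. Amer. Math. Soc.*, 4:506–510, 1953.

J. T. Moore. Hindman's theorem, Ellis's lemma, and Thompson's group $F$. *Zbornik Radova (Beograd)*, 17(25):171–187, 2015. arXiv:1106.4735.

J. T. Moore. Idempotent means on free binary systems do not exist. arXiv:1807.05469, 2018.

D. L. Webb. Generation of any $n$-valued logic by one binary operation. *Proc. Natl. Acad. Sci. USA*, 21:252–254, 1935.
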